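# The "Price of Anarchy" under Nonlinear and Asymmetric Costs: Sharp Growth Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the "price of anarchy" can grow with the nonlinearity of a non-separable cost function. We assume a positive definite Jacobian, a constant term that contributes nonnegative total cost, and Jacobian similarity with constant $A$ on the convex hull of the feasible region and the origin. For degree of asymmetry $c^2$, Perakis proved a bound of order $c^2A^2$. If the asymmetry is bounded on the same hull, we prove a bound of order $A^{(1+\sqrt{1-1/c^2})/2}$ for fixed $c$, and we show that this exponent is optimal for every $c$. If, in addition, flows and costs are nonnegative, the optimal exponent is $1/2$. If the asymmetry is bounded only on a convex feasible region, the worst case is $c^2A\log(1+A)$ up to absolute constants. All lower bounds use two parallel links.

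**Keywords:** Price of Anarchy, Variational Inequalities, Jacobian Similarity, Traffic Equilibrium.

## 1 Introduction

The price of anarchy, whose study began with Koutsoupias and Papadimitriou [8], compares the total cost $Z_u$ of a user equilibrium with the total cost $Z_s$ of a system optimum. For traffic networks with separable costs it is well understood. Roughgarden and Tardos [12] proved the bound $4/3$ for affine costs, and Roughgarden [11] showed that very simple networks are the worst for general classes of costs. Correa, Schulz and Stier-Moses [3] gave short proofs based on the variational inequality formulation of Smith [13] and Dafermos [4].

Less is known when costs interact. Chau and Sim [2] treated symmetric cost maps. Perakis [10] treated asymmetric ones, using the degree of asymmetry $c^2$ of Hammond [5] and the similarity constant $A$ of Sun [14]. Her main theorem is

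$$\frac{Z_u}{Z_s}\le\begin{cases}\dfrac{4}{4-c^2A}&\text{if } c^2A\le 2,\\[2mm] c^2A^2-2(A-1)&\text{if } c^2A>2.\end{cases}\tag{1}$$

Han, Lo, Sun and Yang [6] studied tolls in this model. Han, Sun and Ang [7] refined the bound by means of a third parameter, the intrinsic cost of the system. Lazar, Coogan and Pedarsani [9] studied mixed autonomy, where monotonicity fails. To our knowledge, the true growth of the worst case in terms of $c$ and $A$ alone has not been determined.

Let $K$ be the feasible region and $D$ the convex hull of $K\cup\{0\}$. We assume throughout that the Jacobian of the cost function $F$ is positive definite with similarity constant $A$ on $D$, and that $F(0)^tx\ge0$ on $K$. Put $\sigma=\sqrt{1-1/c^2}$. Our contributions are as follows.

1. If the asymmetry is at most $c^2$ on $D$, the price of anarchy is **sublinear** in $A$. We replace the second line of (1) by
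$$\min\Big\{c^2A,\ \ 2\big(c+\sqrt{c^2-1}\big)\,(c^2A)^{(1+\sigma)/2}\Big\},$$
which is strictly smaller whenever $A>1$.

2. The **exponent is tight** for every $c\ge1$. For large $A$ there are instances with ratio at least $A^{(1+\sigma)/2}e^{-C(\log A)^{1/3}}$, where $C$ depends only on $c$. We do not determine the exact subpolynomial factor.

3. If flows and costs are also **nonnegative**, as in traffic networks, the ratio is at most $2c\sqrt A$, and it can be as large as $\sqrt A/2$.

4. If $K$ is convex and the asymmetry is bounded **only on $K$**, which is all that the proof of (1) needs, the ratio is at most $7c^2A(4+\log A)$. This improves (1) for large $A$ and is tight up to an absolute constant.

Section 2 describes the model. Section 3 proves the first three results and Section 4 proves the fourth. The Appendix contains a construction used in Section 3.

## 2 The Model

A user-optimized solution is a point $x_u\in K\subseteq R^n$ with
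$$F(x_u)^t(x-x_u)\ge0\quad\text{for all }x\in K.\tag{2}$$
A system-optimized solution $x_s$ minimizes $F(x)^tx$ over $K$. We assume that both exist, and we write $Z_u=F(x_u)^tx_u$ and $Z_s=F(x_s)^tx_s$.

### 2.1 Measures of Nonlinearity and Asymmetry

Let $J(w)=\nabla F(w)$, let $S(w)$ be its symmetric part, and put $\|h\|_w^2=h^tS(w)h$. We drop the subscript when the point is clear.

**Assumption 1** *The function $F$ is continuously differentiable on $D=\operatorname{conv}(K\cup\{0\})$, $F(0)^tx\ge0$ for all $x\in K$, and*
$$0\prec S(w)\preceq A\,S(w')\quad\text{for all }w,w'\in D.$$

We also assume $Z_s>0$. Otherwise $x_s=0$, and (2) gives $Z_u=0$.

**Remark:** In [10] similarity is stated on $K$, but the proof applies it on segments joining $K$ to the origin. This larger domain is needed. Take $K=\{x_1+x_2=1,\ \frac12\le x_1\le1\}$ and $F_2=1+\epsilon x_2$. Let $F_1(x_1)$ have positive derivative, be affine on $[\frac12,1]$, and take the values $0,\epsilon,1$ at $0,\frac12,1$. The Jacobian is constant and symmetric on $K$, yet $Z_u/Z_s\to2>4/3$ as $\epsilon\to0$.

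**Definition 1** ([5], [10]) *The degree of asymmetry of a matrix $J$ with symmetric part $S\succ0$ is $\|S^{-1/2}JS^{-1/2}\|^2$.*

Given $c\ge1$, we write
$$k=\sqrt{c^2-1},\qquad \sigma=k/c,\qquad \eta=c^2A.$$

**Lemma 1** *If $J$ has degree of asymmetry at most $c^2$, then, in the norm defined by $S$,*
$$|h^tJh'|\le c\,\|h\|\,\|h'\|,\qquad |h^t(J-J^t)h'|\le2k\,\|h\|\,\|h'\|.$$
*A $2\times2$ matrix has degree of asymmetry $1+\kappa^2/\det S$, where $\kappa=(J_{12}-J_{21})/2$.*

**Proof:** We have $S^{-1/2}JS^{-1/2}=I+N$ with $N$ skew-symmetric. Hence $(I+N)^t(I+N)=I+N^tN$ and $\|I+N\|^2=1+\|N\|^2$. In dimension two, $\|N\|^2=\det N=\kappa^2/\det S$. □

### 2.2 Reduction to a Triangle

In the proofs of the upper bounds we scale $F$ so that $Z_s=1$, and we put
$$y=x_s,\qquad R=Z_u,\qquad b=F(0),\qquad g=1-b^ty=\int_0^1\|y\|_{ry}^2\,dr\in(0,1].$$
For every $w\in D$, Assumption 1 gives
$$\|y\|_w^2\le Ag\le A,\qquad 0\le F(rw)^tw\le F(w)^tw\quad(0\le r\le1).\tag{3}$$

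Given $z\in D$, put $e=y-z$. On $\Delta=\{(p,q):p,q\ge0,\ p+q\le1\}$ define
$$w(p,q)=(1-p)y-qe\in D,\qquad U=F(w)^ty,\qquad V=F(w)^te.$$
The vertices $(0,0),(1,0),(0,1)$ correspond to $y,0,z$. The partial derivatives are
$$U_p=-\|y\|^2,\qquad V_q=-\|e\|^2,\qquad U_q=-y^tJe,\qquad V_p=-e^tJy.\tag{4}$$
By (3), we have $U(p,0)\in[0,1]$ and
$$(1-p)U-qV\ge0\ \text{ on }\Delta,\qquad 0\le U-V\le F(z)^tz\ \text{ on the side }p+q=1.\tag{5}$$

### 2.3 Two-Link Networks

Our lower bounds route one unit of flow on two parallel links, so $K=\{x\in R^2_+:x_1+x_2=1\}$. It is convenient to describe them in other coordinates.

Let $H$ be a map on a plane triangle with vertices $o,v_1,v_2$, such that $H(o)=0$. Let $Q$ be the matrix with columns $v_1-o$ and $v_2-o$, and set $F(x)=Q^tH(o+Qx)$. Then $F(0)=0$, the set $D$ corresponds to the triangle, and $K$ corresponds to the side $[v_1,v_2]$. Since $\nabla F=Q^t\,\nabla H\,Q$, the degree of asymmetry and the similarity constant are unchanged.

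If $H(v_1)^t(v_2-v_1)=0$, then $x_u=(1,0)$ solves (2). Comparison with the flow $(0,1)$ gives
$$\frac{Z_u}{Z_s}\ge\frac{H(v_1)^t(v_1-o)}{H(v_2)^t(v_2-o)}.\tag{6}$$

## 3 A Sublinear Bound for Nonlinear, Asymmetric Functions

### 3.1 A Substitute for the Potential

When the Jacobian is symmetric, $F$ has a potential and the integral of $U\,dp+V\,dq$ around $\Delta$ vanishes. Under bounded asymmetry, a nonlinear transform of this integral still has a sign.

**Lemma 2** *Let Assumption 1 hold, let $c>1$, and let the degree of asymmetry be at most $c^2$ on $D$. If $z\in D$ and $F(z)^t(y-z)>0$, then $U$ and $V$ are positive on the side $p=0$, and*
$$\frac1{1+\sigma}\int_0^1\frac{V(0,q)^{1+\sigma}}{U(0,q)^{\sigma}}\,dq\ \le\ \frac1{1-\sigma}\int_0^1U(p,0)^{1-\sigma}\,V(p,0)_+^{\sigma}\,dp.\tag{7}$$

**Proof:** By (4), $V(0,q)\ge V(0,1)>0$. Positivity of $U(0,q)$ follows from (5) and $U(0,0)=1$. Likewise, (5) and $U(1,0)\ge0$ show that $U\ge0$ wherever $V\ge0$.

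Fix $\epsilon>0$ and put $\bar U=U+\epsilon$. Where $V>0$ define
$$\alpha=\frac{\bar U^{1-\sigma}V^{\sigma}}{1-\sigma},\qquad \beta=\frac{\bar U^{-\sigma}V^{1+\sigma}}{1+\sigma},$$
and set $\alpha=\beta=0$ elsewhere. Then $\alpha$ is continuous and $\beta$ is continuously differentiable on $\Delta$.

Where $V>0$, put $\lambda=V/\bar U$. By (4),
$$\alpha_q-\beta_p=\lambda^\sigma\Big[e^t(J-J^t)y-\frac{\sigma}{1-\sigma}\,\frac{\|e\|^2}{\lambda}-\frac{\sigma}{1+\sigma}\,\lambda\|y\|^2\Big].$$
By the arithmetic-geometric mean inequality, the two subtracted terms add up to at least
$$\frac{2\sigma}{\sqrt{1-\sigma^2}}\,\|e\|\,\|y\|=2k\,\|e\|\,\|y\|.$$
Lemma 1 therefore gives $\alpha_q\le\beta_p$. This inequality is trivial where $V<0$.

For fixed $p$, the function $V(p,\cdot)$ is strictly decreasing, so it vanishes at most once. Hence
$$\alpha(p,1-p)-\alpha(p,0)\le\int_0^{1-p}\beta_p(p,q)\,dq.$$
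Integrating in $p$ and using Fubini's theorem, we obtain
$$\int_0^1\beta(0,q)\,dq+\int_0^1(\alpha-\beta)(p,1-p)\,dp\le\int_0^1\alpha(p,0)\,dp.$$
On the side $p+q=1$ we have $\bar U\ge V$ by (5), so $\alpha\ge\beta$ there. Drop the middle integral and let $\epsilon\to0$. □

### 3.2 The Bound

**Theorem 1** *Let Assumption 1 hold, and let the degree of asymmetry of $\nabla F$ be at most $c^2$ on $D$. Then, with $\sigma=\sqrt{1-1/c^2}$,*
$$\frac{Z_u}{Z_s}\le\begin{cases}\dfrac4{4-c^2A}&\text{if }c^2A\le2,\\[3mm] \min\Big\{c^2A,\ 2\big(c+\sqrt{c^2-1}\big)(c^2A)^{(1+\sigma)/2}\Big\}&\text{if }c^2A>2.\end{cases}$$

**Proof:** Let $T=\operatorname{conv}\{0,x_u,y\}$ and
$$\Gamma=\max_{z\in T}F(z)^t(y-z).$$
An upper bound on $\Gamma$ is an angle-boundedness estimate of the kind considered by Brézis and Browder [1]. We first obtain linear bounds on $R$ and $\Gamma$. We then improve the bound on $\Gamma$ and transfer the improvement to $R$.

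*Step 1: linear bounds.* This step adapts the Cauchy–Schwarz argument used in [10] for affine costs. For $z\in D$ let $\rho^2=\int_0^1\|z\|_{rz}^2\,dr$, so that $\rho^2\le F(z)^tz$. By Lemma 1 and (3),
$$F(z)^ty=b^ty+\int_0^1y^tJ(rz)z\,dr\le1-g+\rho\sqrt{\eta g}.$$
Since $\rho\sqrt{\eta g}-\rho^2\le\eta g/4$, it follows that
$$\Gamma\le\max\{1,\eta/4\}.\tag{8}$$
Taking $z=x_u$ and using (2), we also get $R\le1-g+\sqrt{\eta gR}$. Maximize the right side over $g\in[0,1]$.

- If $\eta R\le4$, we get $R\le1+\eta R/4\le2$.
- If $\eta R>4$, we get $R\le\sqrt{\eta R}$. Then $R\le\eta$, and necessarily $\eta>2$.

Thus $R\le4/(4-\eta)$ when $\eta\le2$, and $R\le\eta$ when $\eta>2$.

*Step 2: $\Gamma\le(c+k)^2\eta^\sigma$.* We may assume $c>1$, since the case $c=1$ follows by letting $c\downarrow1$. We may also assume $\Gamma>1$. Then (8) gives $\Gamma\le\eta/4$, so $M:=\sqrt{\eta\Gamma}\ge2\Gamma>2$.

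Let $z$ attain $\Gamma$, and define $e,U,V$ from this $z$. For every direction $h$ pointing from $z$ into $T$, optimality gives $e^tJ(z)h\le F(z)^th$. The choice $h=e$ yields
$$\|e\|_z^2\le\Gamma,\qquad\text{and hence}\qquad\|e\|_w^2\le A\Gamma\ \text{ for all }w\in D.\tag{9}$$
The choice $h=-z=e-y$ yields
$$F(z)^tz\le e^tJ(z)y-\|e\|_z^2\le\sqrt\eta\,\|e\|_z-\|e\|_z^2\le M-\Gamma.$$
The last inequality holds because $\|e\|_z\le\sqrt\Gamma\le\sqrt\eta/2$. Therefore $V(0,1)=\Gamma$ and $U(0,1)=F(z)^tz+\Gamma\le M$.

On the side $p=0$ we have $V(0,q)=\Gamma+\int_q^1\|e\|^2\,dq'$ and $|U_q|\le\sqrt\eta\,\|e\|$. Two applications of the Cauchy–Schwarz inequality give
$$U(0,q)\le\sqrt\eta\,\Big(\sqrt\Gamma+\sqrt{(1-q)(V(0,q)-\Gamma)}\Big)\le\sqrt{\eta\,(2-q)\,V(0,q)}.$$
By Jensen's inequality, the integral on the left of (7) is therefore at least
$$\Gamma^{1+\sigma/2}\int_0^1\big(\eta(2-q)\big)^{-\sigma/2}dq\ \ge\ \Gamma^{1+\sigma/2}\,(3\eta/2)^{-\sigma/2}.$$

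On the side $q=0$, we use (9) and $b^te\le b^ty$ to get
$$V(p,0)=b^te+\int_0^{1-p}e^tJ(ry)y\,dr\le1-g+M\sqrt{(1-p)g}.$$
Since $M>2$,
$$\int_0^1V(p,0)_+\,dp\le M\Big(\frac{1-g}2+\frac23\sqrt g\Big)\le\frac{13}{18}M\le\sqrt{\tfrac23}\,M.$$
As $U(p,0)\le1$, Jensen's inequality bounds the integral on the right of (7) by $(2\eta\Gamma/3)^{\sigma/2}$. Lemma 2 now gives
$$\Gamma\le\frac{1+\sigma}{1-\sigma}\,\eta^\sigma=(c+k)^2\eta^\sigma.$$

*Step 3: if $\eta>2$, then $R\le2\sqrt{\eta\Gamma}$.* By Step 1, $\delta:=R/(2\eta)\le\frac12$. Consider the point $z'=\frac12x_u+(\frac12-\delta)y\in T$ and put $h=z'-x_u$. Then
$$y-z'=\tfrac12(y-x_u)+\delta y=h+2\delta y.$$
The first expression and (2) give $F(x_u)^t(y-z')\ge\delta R$.

Now let $\rho^2=(F(z')-F(x_u))^th=\int_0^1\|h\|^2_{x_u+rh}\,dr$. Lemma 1 and (3) give $|(F(z')-F(x_u))^ty|\le\rho\sqrt\eta$. Using the second expression,
$$\Gamma\ge F(z')^t(y-z')\ge\delta R+\rho^2-2\delta\rho\sqrt\eta\ge\delta R-\delta^2\eta=\frac{R^2}{4\eta}.$$
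Together with Step 2, this gives $R\le2(c+k)\eta^{(1+\sigma)/2}$. □

In traffic networks the costs are travel times, and their sign gives a stronger result.

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $K\subseteq R^n_+$ and $F\ge0$ on $K$. Then $Z_u/Z_s\le2c\sqrt A$.*

**Proof:** By monotonicity, $F(z)^t(y-z)\le F(y)^t(y-z)\le1$ for $z\in T$, so $\Gamma\le1$. If $\eta>2$, apply Step 3. Otherwise $R\le2$ by Step 1. □

**Remarks:**

1. Theorem 1 does not require $K$ to be convex.
2. The second line of (1) exceeds $c^2A$ by $(A-1)(c^2A-2)$. Under the hypotheses of Theorem 1 it is therefore never attained when $A>1$. The nonlinear example in Section 4.3 of the working paper [10] does not contradict this. The solutions used there have coordinate sum $1$, while the feasible region has coordinate sum $1/2$.

### 3.3 Tightness of the Bound

A variant of Pigou's example (see [11]) settles the symmetric case and the nonnegative case.

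**Example:** Let $a=\sqrt A/(1+\sqrt A)$, and consider two links with costs
$$F_1=x_1+(A-1)(x_1-a)_+,\qquad F_2=\sqrt A+\epsilon x_2.$$
The flow $(1,0)$ is an equilibrium of cost $\sqrt A$. The flow $(a,1-a)$ costs at most $a^2+a+\epsilon$, which is less than $2$ for small $\epsilon$. Both facts persist when the corner of $F_1$ is rounded on a small interval. Assumption 1 then holds, $c=1$, the costs are nonnegative, and $Z_u/Z_s\ge\sqrt A/2$.

For $c>1$ we use a self-similar map. Let $B_0=(1-\sigma)/(1+\sigma)$, so that $1/(1+B_0)=(1+\sigma)/2$. Constants denoted $C$ or $C_1$ depend only on $c$.

**Lemma 3** *Let $c>1$ and $B=B_0+\tau$, where $0<\tau\le(1-B_0)/2$. There exist $\xi_1>0$ and continuously differentiable functions $X,Y$ on $[0,\infty)$ with the following properties.*

*(a) $X(0)=Y(0)=1$, and $X=Y=0$ on $[\xi_1,\infty)$.*

*(b) For $p\ge0$ and $q>0$, the Jacobian of*
$$\Phi(p,q)=-\big(qX(pq^B),\ q^{-B}Y(pq^B)\big)$$
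*has symmetric part $S_\Phi\succeq0$ and satisfies $\kappa^2\le k^2\det S_\Phi$, with $\kappa$ as in Lemma 1.*

*(c) The quantities $\xi_1,|Y|,|X'|,|Y'|$ are at most $\exp(C\tau^{-1/2})$.*

The Appendix gives the construction.

**Theorem 2** *For every $c>1$ and all sufficiently large $A$, there is a two-link instance with $F(0)=0$ that satisfies the hypotheses of Theorem 1 and has*
$$\frac{Z_u}{Z_s}\ge A^{(1+\sigma)/2}\exp\big(-C(\log A)^{1/3}\big).$$

**Proof:** Take $\Phi$ from Lemma 3 and let $\ell\ge2$. In Subsection 2.3 choose $o=(\xi_1,1)$, $v_1=(0,\ell)$, $v_2=(0,1)$, and
$$H(v)=\Phi(v)+\Lambda(v-o),\qquad\Lambda=\operatorname{diag}\Big(\frac1{\xi_1},\ \frac{\ell^{-B}}{\ell-1}\Big).$$
Then $H(o)=0$, $H(v_1)=(-\ell-1,0)$ and $H(v_2)=(-2,-1)$. Thus (6) applies and gives $Z_u/Z_s\ge(\ell+1)/2$.

The symmetric part of $\nabla H$ is $S_\Phi+\Lambda\succ0$. Adding $\Lambda$ preserves $\kappa$ and increases the determinant of the symmetric part. By Lemma 1, the degree of asymmetry is at most $c^2$.

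With $\xi=pq^B$, the diagonal entries of $S_\Phi$ are $-q^{1+B}X'$ and $Bq^{-1-B}(Y-\xi Y')$. A positive semidefinite $2\times2$ matrix is dominated by twice its diagonal. Since $1\le q\le\ell$ on the triangle and $\Lambda_{22}\ge\ell^{-1-B}$, part (c) gives
$$\Lambda\preceq S_\Phi+\Lambda\preceq\ell^{1+B}\exp(C_1\tau^{-1/2})\,\Lambda.$$
Choose $\tau=(\log A)^{-2/3}$, and define $\ell$ by $\ell^{1+B}\exp(C_1\tau^{-1/2})=A$. For large $A$ these choices are admissible, Assumption 1 holds, and
$$\log\ell=\frac{\log A-C_1(\log A)^{1/3}}{1+B_0+\tau}\ge\frac{1+\sigma}2\log A-C(\log A)^{1/3}.\qquad\square$$

For every fixed $c\ge1$, the worst ratio under the hypotheses of Theorem 1 is therefore $A^{(1+\sigma)/2+o(1)}$. By Corollary 1, for large $A$ the instances of Theorem 2 must have a negative link cost at some feasible flow. The model of [10] permits this, and the affine examples given there have the same feature.

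## 4 A Bound for Asymmetry Measured on the Feasible Region

The proof of (1) uses the degree of asymmetry only between $x_u$ and $x_s$, whereas Lemma 2 uses it on a whole triangle. We now show that the worst case is different when the asymmetry is unrestricted outside $K$.

### 4.1 The Bound

**Theorem 3** *Let Assumption 1 hold, let $K$ be convex, and let the degree of asymmetry of $\nabla F$ be at most $c^2$ on $K$. Then*
$$\frac{Z_u}{Z_s}\le7c^2A\,(4+\log A).$$

**Proof:** Use the notation of Subsection 2.2 with $z=x_u$. Put
$$E(p)=\int_0^{1-p}q\,\|e\|^2_{w(p,q)}\,dq,\qquad E=\max_pE(p),\qquad L=4+\log A,\qquad W=\sqrt{\eta EL}.$$
Similarity gives $\|e\|_w^2\le2AE(0)\le2AE$ on $D$. Split the next integral at $q=A^{-1/2}$, using this bound on the first part and the Cauchy–Schwarz inequality on the second. For every $p$,
$$\int_0^{1-p}\|e\|_{w(p,q)}\,dq\le\sqrt{2E}+\sqrt{\tfrac12E\log A}\le\sqrt{EL}.\tag{10}$$

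The side $p=0$ corresponds to a segment in $K$, so $|U_q|\le\sqrt\eta\,\|e\|$ there. Hence $|U(0,q)-1|\le W$, and (2) gives
$$R\le U(0,1)\le1+W.$$
Since $-A\le U_p\le0$, we have $1-W-A\le U\le1+W$ on $\Delta$. By (5),
$$-2W-A\le V\le1+W\quad\text{on the side }p+q=1.\tag{11}$$

The identity $U_q+V_p=-2e^tSy$ involves only the symmetric part of the Jacobian. Integrating it over $\Delta_p=\{(p',q)\in\Delta:p'\ge p\}$ gives
$$\int_0^{1-p}V(p,q)\,dq=\int_0^{1-p}(U+V)(1-q,q)\,dq-\int_p^1U(p',0)\,dp'+2\iint_{\Delta_p}e^tSy.$$
The first term on the right is at most $2(1+W)$, and the second is nonpositive. By (3) and (10), the third is at most $2\sqrt{AEL}\le2W$. Integrating by parts in the definition of $E(p)$ and using (11), we get
$$E(p)=\int_0^{1-p}V(p,q)\,dq-(1-p)V(p,1-p)\le6W+A+2.$$
Since $A+2\le\frac34\eta L$, it follows that
$$W^2=\eta LE\le6\eta L\,W+\tfrac34(\eta L)^2.$$
Thus $W\le6.2\,\eta L$, and $R\le1+W\le7\eta L$. □

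### 4.2 Tightness of the Bound

**Theorem 4** *Let $c\ge1$, $A\ge51$ and $M=A/3-1$. There is a two-link instance with $F(0)=0$ that satisfies the hypotheses of Theorem 3 and has*
$$\frac{Z_u}{Z_s}\ge\frac{c^2M}{48}\log\frac M4.$$

**Proof:** Choose $(\gamma,\lambda)=(k^2M,0)$ if $c^2\ge2$, and $(\gamma,\lambda)=(M/8,2)$ otherwise. In both cases $\gamma\ge c^2M/16$. Put $d=2/\sqrt M\le\frac12$ and
$$\chi(p)=(1-Mp)_+,\qquad\phi(p)=1-p-\frac{\lambda\chi(p)^2}{2M},\qquad j(q)=\frac\gamma{q+d},\qquad m=\phi(0)j(1).$$
On $[0,1]$ we have $0\le\phi\le1$, and $\phi\ge\frac12$ wherever $\chi>0$. In particular, $m\ge\gamma/4$.

On $\Delta$, with $o=(1,0)$, $v_1=(0,1)$ and $v_2=(0,0)$, define
$$H(p,q)=-\Big(\gamma\log(1+q/d)+1-p+\tfrac12\chi(p)^2,\ \ \phi(p)j(q)-mq\Big).$$
Then $H(o)=0$ and
$$\nabla H=\begin{pmatrix}a_1&-j\\(1-\lambda\chi)j&a_2\end{pmatrix},\qquad a_1=1+M\chi,\qquad a_2=m+\frac{\phi j^2}\gamma.$$

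We first check similarity. The off-diagonal entry of the symmetric part $S$ is $-\lambda\chi j/2$. It vanishes when $\lambda=0$. When $\lambda=2$, we have $a_1a_2\ge8\chi\phi j^2\ge4(\chi j)^2$. In both cases
$$\tfrac12\operatorname{diag}(a_1,a_2)\preceq S\preceq\tfrac32\operatorname{diag}(a_1,a_2).$$
Moreover, $1\le a_1\le1+M$ and $m\le a_2\le m+\gamma/d^2\le(1+M)m$. So similarity holds with constant $3(1+M)=A$.

Next we check the asymmetry on the feasible side $p=0$, where $\chi=1$. If $\lambda=2$, the Jacobian is symmetric there. If $\lambda=0$, then $\kappa^2=j^2$ and $\det S\ge Mj^2/\gamma=j^2/k^2$. By Lemma 1, the degree of asymmetry is at most $c^2$.

Finally, the second component of $H(v_1)$ is zero, so (6) applies:
$$\frac{Z_u}{Z_s}\ge\frac{\gamma\log(1+1/d)+3/2}{3/2}\ge\frac\gamma3\log\frac M4.\qquad\square$$

For $A<51$ and $c>1$, the affine example $F(x)=(k^2x_1-k^2x_2,\ k^2x_1+x_2)$ of [10] has $Z_u=k^2$ and $Z_s=k^2/c^2$, so its ratio is $c^2$. For $c=1$ every instance has ratio at least $1$. Hence, for all $c,A\ge1$, the worst ratio under the hypotheses of Theorem 3 lies between two absolute positive multiples of $c^2A\log(1+A)$.

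## APPENDIX

**Proof of Lemma 3:** Put
$$\epsilon=\frac{\sigma^2(1+B)^2-(1-B)^2}{B}=\frac{(1+\sigma)\big(\sigma(1+B)+1-B\big)}{B}\,\tau.$$
Thus $\epsilon$ lies between two positive constant multiples of $\tau$. For $0\le r<1/B$ define
$$\delta=\frac{(1-r)^2+\epsilon r}{1+r},\qquad\omega=\frac{2\sigma^2(1+B)}{1-Br},\qquad\nu=\frac{r(\omega-1+B-B\delta)}{1-Br},\qquad\mu=\nu+1-\delta.$$
The functions $\nu/r$ and $(1-\delta)/r=(3-\epsilon-r)/(1+r)$ are smooth at $r=0$. Set
$$G(r)=\int_0^r\frac{1-\delta(s)}{s\,\delta(s)}\,ds,\qquad\xi=re^{G},\qquad Y=\exp\Big(-\int_0^r\frac{\nu(s)}{s\,\delta(s)}\,ds\Big),\qquad X=Ye^{-G}.$$
The functions $\delta$ and $G$ are smooth on all of $[0,1/B]$, and $d\xi/dr=e^G/\delta>0$. So $r\mapsto\xi$ is a diffeomorphism from $[0,1/B]$ onto an interval $[0,\xi_1]$.

We regard $X$ and $Y$ as functions of $\xi$ and extend them by zero for $\xi\ge\xi_1$. This gives (a). For $0<\xi<\xi_1$,
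$$\xi X'=-\mu X,\qquad\xi Y'=-\nu Y,\qquad\xi X=rY.\tag{12}$$

*Regularity and (c).* On $[0,1/B]$ we have $C^{-1}((1-r)^2+\tau)\le\delta\le C$. Hence $\int_0^{1/B}dr/\delta$ and $|G|$ are at most $C\tau^{-1/2}$, which bounds $\xi_1$. The definitions also give
$$\frac\nu r\ge\frac{1}{C(1-Br)^2}-C,\qquad\frac{|\nu|+|\mu|}r\le\frac C{(1-Br)^2}.$$
The first inequality implies, after enlarging $C$,
$$Y\le\exp\Big(C\tau^{-1/2}-\frac1{C(1-Br)}\Big).$$
By (12), $Y'=-(\nu/r)Ye^{-G}$ and $X'=-(\mu/r)Ye^{-2G}$. Thus $X,Y,X',Y'$ are bounded in absolute value by $\exp(C\tau^{-1/2})$ and tend to zero as $\xi\uparrow\xi_1$. This proves (c) and shows that the extensions are continuously differentiable.

*Proof of (b).* With $\xi=pq^B$,
$$\nabla\Phi=\begin{pmatrix}-q^{1+B}X'&-(X+B\xi X')\\-Y'&Bq^{-1-B}(Y-\xi Y')\end{pmatrix}.$$
This matrix vanishes for $\xi\ge\xi_1$. By continuity it suffices to treat $0<\xi<\xi_1$. There, (12) and the definition of $\nu$ give
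$$-2\kappa=X\Big(1-B\mu+\frac\nu r\Big)=X\omega,\qquad\det\nabla\Phi=-BX'Y-XY'=X^2\,\frac{B\mu+\nu}r.$$
Substituting the definitions, we find
$$\begin{aligned}\frac{r(1-Br)^2}{4\sigma^2}\Big[4\sigma^2\,\frac{B\mu+\nu}r-\omega^2\Big]&=\sigma^2(1+B)^2r-r(1+B)(1-Br)(1-B+B\delta)+B(1-\delta)(1-Br)^2\\&=B\big[(1-r)^2+\epsilon r-\delta(1-Br)(1+r)\big]\\&=B^2r(1+r)\,\delta\ >\ 0.\end{aligned}$$
Therefore $\kappa^2<\sigma^2\det\nabla\Phi=\sigma^2(\det S_\Phi+\kappa^2)$, which is the inequality $\kappa^2<k^2\det S_\Phi$.

In particular $\det S_\Phi>0$, so the diagonal entry $Bq^{-1-B}Y(1+\nu)$ never vanishes on $0<\xi<\xi_1$. It is positive for small $\xi$, because $\nu\to0$ as $r\to0$. Hence it is positive on the whole interval, and $S_\Phi\succ0$ there. □
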